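# WHEN DOES PHYSICAL COMPLETION HELP? CLASSIFYING THE COMPUTATIONAL POWER OF FREE COORDINATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A generator of physical fields can be trained on a Gaussian bridge in the stored variables, or on a bridge in free coordinates whose states are completed by the governing relations. Experiments can compare only a few bridges, so they leave open whether completion achieves anything that a better ambient bridge could not. We settle this for smooth pointwise completions, assuming only that one-way functions exist. One representation can emulate another exactly when the second is an affine function of the first. In every other case we construct a data law whose heat bridge is tractable in the second representation, while every operator-valued Gaussian schedule with polynomial signal-to-noise ratio is intractable in the first. For each such schedule, every polynomial-size denoiser has excess loss $\Omega(d/\log d)$ on data of entropy $d\log 2$. At intermediate states, the Bayes predictor explains half of the variance and efficient predictors explain a vanishing fraction. Completed and ambient teachers are therefore equivalent, strictly ordered, or incomparable, according to which of the completion and its inverse are affine. Incompressibility, one-dimensional Darcy flow, and the dynamic-stall relations realize the three cases.

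## 1 INTRODUCTION

Generative models of physical fields are usually trained by constructing a teacher sequence from noise to data and learning to advance along it. Most methods build this sequence in the stored variables and add physics through a penalty or guidance (Huang et al., 2024; Bastek et al., 2025; Baldan et al., 2026). Physics-Aligned Finite Maps (PAFM; Anonymous, 2026) instead runs a heat bridge in free coordinates and completes each state. Its ablation favors this teacher over one ambient alternative.

The ambient design space is much larger than one bridge. A teacher may reweight channels, color its noise, blur the data, or reveal variables in any order and basis. Standard hard examples for diffusion disappear under such changes. For instance, a seed stored beside its pseudorandom expansion becomes easy once the seed is revealed first. It is therefore plausible that a well-chosen bridge could always replace a pointwise change of coordinates.

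We show that it cannot, even for the change from $K$ to $\log K$. The reason is that averaging does not commute with nonlinear maps. Two patterns can have equal averages in one representation and different averages in another. Heat in the second representation reveals which pattern is present before it reveals the pattern's position. Linear measurements in the first cannot avoid disclosing positions. We turn this difference into a computational one.

Our contributions are threefold. **(I)** We classify smooth pointwise representations: affine dependence gives emulation, and its absence gives a superpolynomial separation. **(II)** The lower bound uses one data law for all bridges, and the bridge may be designed with full knowledge of that law. It covers regression error, integrated training loss, and arbitrary efficient continuations of a teacher state. **(III)** We determine when completion can help and when it can hurt, and apply the answer to the three constraint types considered by PAFM.

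## 2 RELATED WORK

**Physical representations.** FunDiff builds incompressibility into its decoder (Wang et al., 2026), and PAFM builds physical relations into every teacher state. Lin et al. (2026) compare the sample complexity of joint and decoupled coefficient–solution models. Our comparison concerns computation and persists with unlimited data.

**Hardness of denoising.** The closest result is due to Montanari & Vu (2025). Under a conjectured information–computation gap, they show that isotropic diffusion can fail on an easily sampled law, and they observe that diffusing a latent variable avoids the difficulty. Ghio et al. (2024) compare diffusion and autoregression using spin-glass methods. Song (2024) and Gupta et al. (2024) prove cryptographic hardness of score estimation and posterior sampling, and Lin et al. (2021) prove limitations of autoregression. These works treat particular corruption processes. We treat the whole family of nonadaptive linear Gaussian processes (cf. Montanari, 2023), including blurring (Rissanen et al., 2023; Hoogeboom & Salimans, 2023).

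**Pseudorandomness and leakage.** Pseudorandom strings are a familiar obstruction to generative learning (Chen et al., 2022). Alone they give no separation, since they are hard in both representations. We hide the seed inside the sample with the inner-product extractor of Chor & Goldreich (1988), following leakage-resilient storage (Davì et al., 2010). The use of limited independence to handle a whole family of observations follows Trevisan & Vadhan (2000).

## 3 METHOD

### 3.1 OVERVIEW

Let $U\subseteq\mathbb R^a$ be open and connected. A *representation* is an injective $C^1$ map from $U$ to a Euclidean space, applied at every grid point of a field $Z$. We compare two fixed representations, $X=\Phi(Z)$ and $W=\Psi(Z)$. For a completion map $D$, they are $D$ and the identity, in either order.

Fields live on the grid $[d]\times\mathbb Z_k$, with $d$ periodic rows of fixed length $k$. Let $L$ be the discrete Laplacian along the rows. The heat bridge of PAFM, applied to $W$ with this diffusion operator, is

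$$W_t=(1-t)\xi+t\,e^{-\kappa(1-t)L}W,\qquad \xi\sim\mathcal N(0,I). \tag{1}$$

### 3.2 LINEAR TEACHERS

A *linear observation* of $X$ is $Y=AX+\xi$, where $A$ is any matrix and $\xi$ is independent standard Gaussian noise. Nondegenerate colored noise reduces to this form by whitening. A *linear teacher* is a sequence of such observations, with any coupling between their noises.

If $\lambda_j$ are the eigenvalues of $A\operatorname{Cov}(X)A^\top$, define

$$r=\sum_j\frac{\lambda_j}{1+\lambda_j},\qquad \iota=\sum_j\log(1+\lambda_j).$$

Here $r$ counts resolved directions, and $I(X;Y)\le\iota/2$. Since $\log(1+\lambda)\le\lambda$,

$$\iota\le r\,\big(1+\log(1+\lambda_{\max})\big). \tag{2}$$

A *schedule* is an absolutely continuous matrix path with $S_0=0$ and $\dot S_t\succeq0$. Its states are $Y_t=S_t^{1/2}X+\xi$. The likelihood-weighted loss of denoisers $f_t$ is

$$\mathcal L(f)=\frac12\int_0^1\mathbb E\big\langle f_t(Y_t)-X,\ \dot S_t\,(f_t(Y_t)-X)\big\rangle\,dt. \tag{3}$$

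The *excess loss* is $\mathcal L(f)$ minus the loss of the conditional means. Eq. 1 corresponds to $S_t=t^2(1-t)^{-2}e^{-2\kappa(1-t)L}$.

### 3.3 EFFICIENT MAPS

A map is *efficient* if it is a randomized circuit of size polynomial in $d$ with polynomially bounded output. Each time $t$ may have its own circuit, under a common size bound. The cost of training is unrestricted. Matrices have polynomial-size descriptions. Reals are handled to polynomially many bits, and we suppress exponentially small rounding errors.

We write $\mathrm{negl}$ for a quantity smaller than every inverse polynomial. Throughout, we assume that **one-way functions secure against polynomial-size circuits exist**.

### 3.4 THE SEPARATING LAW

Suppose $\Psi$ is not an affine function of $\Phi$. Proposition 1 gives a power of two $k$ and patterns $z^0,z^1\in U^{\mathbb Z_k}$ with

$$\sum_j\Phi(z^0_j)=\sum_j\Phi(z^1_j),\qquad \sum_j\Psi(z^0_j)\ne\sum_j\Psi(z^1_j). \tag{4}$$

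For $\Phi(K)=K$ and $\Psi(K)=\log K$, the patterns $(1,3)$ and $(2,2)$ suffice.

Given bits $\delta\in\{0,1\}^d$ and a table of shifts $\beta\in\mathbb Z_k^{[d]\times\{0,1\}}$, set

$$Z(\delta,\beta)_{i,j}=z^{\delta_i}_{\,j+\beta_{i,\delta_i}}. \tag{5}$$

Each row displays one of the two patterns, shifted by the corresponding table entry.

Fix $\epsilon\in(0,1/2)$ and an integer $q\ge2/\epsilon$, and let $d=2n^q$. Split $\delta$ into halves $\delta',\delta''$, viewed as vectors over $\mathbb F_{2^n}$. The data law $\mathbb P$ is

$$\delta\ \text{uniform},\qquad s=\langle\delta',\delta''\rangle\in\mathbb F_{2^n},\qquad \beta=G(s),\qquad Z=Z(\delta,\beta), \tag{6}$$

where $G$ is the pseudorandom generator of Proposition 2. This law has entropy $d\log2$. It can be sampled efficiently, and membership in its support can be tested efficiently.

## 4 RESULTS

### 4.1 CLASSIFICATION OF REPRESENTATIONS

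**Theorem (emulation or separation).** If $\Psi$ is an affine function of $\Phi$, then for every data law, every linear observation of $W$ is a linear observation of $X$ up to a known shift.

Otherwise, there are constants $c_0\in(0,1]$ and $C$ such that the law in Eq. 6 has the following properties. Put $V=\operatorname{tr}\operatorname{Cov}(X)=\Theta(d)$, and call a linear observation of $X$ *intermediate* if $r\ge d^\epsilon$ and $\iota\le c_0d$.

**(a) The heat bridge on $W$ is tractable.** For $\kappa=(\log d)^3$, there are efficient maps $F_t$ such that, uniformly in $t$,

$$\mathrm{TV}\big(\mathrm{Law}(W_t,F_t(W_t)),\ \mathrm{Law}(W_t,Z)\big)\le\mathrm{negl}.$$

Efficient denoisers achieve any prescribed inverse-polynomial excess loss.

**(b) Regression on $X$ is intractable.** For every intermediate observation $Y$ and every efficient $f$,

$$\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le V/2+\mathrm{negl},\qquad \mathbb E\|X-f(Y)\|^2\ge V-C\iota-\mathrm{negl}.$$

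**(c) Intermediate states cannot be continued.** For every intermediate observation $Y$, every efficient $F$, and every random input $\widehat Y$,

$$\mathrm{TV}\big(\mathrm{Law}(\widehat Y,F(\widehat Y)),\ \mathrm{Law}(Y,Z)\big)\ge1-\mathrm{negl}.$$

**(d) Every schedule on $X$ has large excess loss.** If $\|S_1\|\le\mathrm{poly}(d)$ and the last state has $\iota\ge c_0d$, then all efficient denoisers have excess loss $\Omega(d/\log d)$.

The condition on the last state in (d) holds whenever that state carries a $1-o(1)$ fraction of the data entropy. Such a schedule cannot avoid the intermediate range. By Eq. 2, it reaches $r=d^\epsilon$ while $\iota=o(d)$, even if $\lambda_{\max}$ is as large as $\exp(d^{1-2\epsilon})$. At that point efficient predictors explain only $o(V)$ of the variance.

A finite teacher with polynomial signal-to-noise ratio also has an intermediate state, unless a single transition raises $r$ by $\Omega(d/\log d)$. This covers autoregression in any basis at polynomial precision, since one scalar measurement raises $r$ by at most one. It also covers data-independent masking. Indeed, entries of $X$ take finitely many values, so revealing one exactly is equivalent, up to negligible error, to revealing it with noise $1/d$.

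For a Markov teacher, composing the exact next-state kernels would make the distance in (c) zero. Part (c) therefore excludes every efficient approximation of that rollout, including rollouts with guidance, projection, or recovery steps.

### 4.2 RESULTS FOR PHYSICAL COMPLETION

A *completed teacher* applies $D$ to a Gaussian bridge in free coordinates. Suppose $D$ and its inverse $E$ on the feasible set are efficiently computable. A completed state is then interchangeable with the underlying linear observation of $Z$.

In particular, (a) supplies the next-state kernels of PAFM on any deployment grid. One draws $Z$ with $F_t$, solves Eq. 1 for $\xi$, evaluates the bridge at the next time, and applies $D$. If $D$ grows at most exponentially, averaging these draws approximates the Bayes next-state map to any inverse-polynomial accuracy.

**Corollary (trichotomy).** For an injective pointwise $C^1$ completion, exactly one of the following holds.

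| Completion $D$ | Encoder $E$ | Relation between the teacher classes |
|---|---|---|
| affine | affine | Each class emulates the other. |
| not affine | affine | Ambient linear teachers emulate completed teachers and are superpolynomially stronger. |
| not affine | not affine | Each class is superpolynomially stronger on some law. |

*Proof.* An injective affine map has an affine inverse, so the cases are exhaustive. Apply the theorem to $(\Phi,\Psi)=(D,\mathrm{id})$ and to $(\mathrm{id},D)$. □

Linear teachers on the stacked representation $(Z,D(Z))$ emulate both classes.

#### 4.2.1 Kolmogorov Flow

The Leray projection is linear, so completed states are already linear functions of the data plus Gaussian noise. Emulation needs no pointwise structure, and completion offers no superpolynomial advantage here.

#### 4.2.2 Dynamic Stall

Take a constant wall tangent, omit clipping, and let $U$ be a region where the signed gradient magnitude is positive. When only the density $\rho$ varies, all six stored channels are affine in $\rho$, whereas the free coordinate $\log\rho$ is not. This is the third case. On some law, PAFM's completion and heat bridge are tractable while every ambient schedule is subject to (d). On another law the roles are reversed.

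#### 4.2.3 Darcy Flow

For the stored state $(\log K,p)$ the encoder is linear, so ambient teachers emulate completed ones in every spatial dimension. In one dimension, with a prescribed nonzero flux, pressure increments are fixed multiples of $1/K$. The state is then affinely equivalent to the pointwise representation $(\log K,1/K)$, with blocks of $k$ cells as rows. This is the second case. Storing $(K,p)$ instead gives the third, because $\log K$ is not an affine function of $(K,1/K)$.

## 5 LIMITATIONS AND CONCLUSION

**Limitations.** The lower bounds are asymptotic and conditional on one-way functions. The separating laws are constructed, and we make no claim that measured flow ensembles are hard. The separation does not cover adaptively chosen measurements, non-Gaussian additive noise, or general nonlocal completions. It concerns following a teacher, and a sampler that ignores the teacher can draw from Eq. 6 directly.

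**Conclusion.** Gaussian bridge design can substitute for a pointwise change of coordinates exactly when that change is affine. A nonlinear encoder can make an otherwise intractable law easy, and a nonlinear completion can make an easy law intractable.

## A PATTERNS AND PSEUDORANDOM TABLES

Constants may depend on the patterns, and $d$ is sufficiently large. We use three published results.

- **Pseudorandomness** (Håstad et al., 1999). One-way functions give generators of any polynomial stretch whose outputs are indistinguishable from uniform by polynomial-size circuits.
- **Convex concentration** (Talagrand, 1995). A convex 1-Lipschitz function of independent vector blocks of norm at most $b$ deviates from its median by $x$ with probability at most $4e^{-cx^2/b^2}$.
- **The I-MMSE identity** (Guo et al., 2005; Palomar & Verdú, 2006). For bounded $X$ and an absolutely continuous path $S_t\succeq0$,

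$$\frac{d}{dt}I(X;Y_t)=\frac12\operatorname{tr}\big(\dot S_t\,\mathbb E\operatorname{Cov}(X\mid Y_t)\big). \tag{7}$$

### A.1 Patterns with unequal averages

**Proposition 1 (averaging detects non-affinity).** If $\Psi$ is not an affine function of $\Phi$, there are patterns satisfying Eq. 4, with $k$ a power of two.

*Proof.* Let $\Gamma=(\Phi,\Psi)$, and let $T$ be the span of the ranges of $d\Gamma(z)$ over $z\in U$. Since $U$ is connected, $\Gamma(U)$ lies in a translate of $T$. If $T$ contained no vector $(0,e)$ with $e\ne0$, it would be the graph of a linear map, and $\Psi$ would be affine in $\Phi$. Hence $T$ contains such a vector.

Choose $z_1,\dots,z_k$ whose derivative ranges together span $T$. At this tuple, $(z_j)\mapsto\sum_j\Gamma(z_j)$ is a submersion into a translate of $T$. Its image contains a relatively open set, and thus two points differing by a nonzero multiple of $(0,e)$. Their preimages satisfy Eq. 4. Append common entries to make $k$ a power of two. □

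### A.2 Reference laws and normalization

We compare $\mathbb P$ with two laws, both using Eq. 5. Under $\mathbb P'$, the variables $\delta$ and $s$ are independent and uniform, and $\beta=G(s)$. Under $\mathbb P_0$, the variables $\delta$ and $\beta$ are independent and uniform.

Subtract from every entry of $X$ the common $\Phi$-average of the two patterns. Write $v(e,j)$ for the centered $\Phi$-image of pattern $e$ shifted by $j$, so that $X_i=v(\delta_i,\beta_{i,\delta_i})$. For each $e$, the average of $v(e,j)$ over $j$ is zero. Define

$$\mu(\beta)_i=\tfrac12\big(v(0,\beta_{i,0})+v(1,\beta_{i,1})\big).$$

This is the mean of $X_i$ given $\beta$ under both $\mathbb P'$ and $\mathbb P_0$.

Under $\mathbb P_0$ the rows are independent and centered. If $C_e$ is the covariance of $v(e,j)$ for uniform $j$, then

$$\operatorname{Cov}_0(X_i)=\tfrac12(C_0+C_1),\qquad \operatorname{Cov}_0(\mu_i)=\tfrac14(C_0+C_1). \tag{8}$$

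These matrices are nonzero. Otherwise both patterns would be constant, and by injectivity of $\Phi$ they would coincide.

Whiten each row on the range of $C_0+C_1$. We may then assume

$$X\in\mathbb R^m,\quad m=\Theta(d),\quad \|X_i\|\le b,\quad \operatorname{Cov}_0(X)=I,\quad \operatorname{Cov}_0(\mu)=I/2,$$

for a constant $b$. By polar decomposition, any linear observation is efficiently equivalent to $Y=\Sigma^{1/2}X+\xi$ for some $\Sigma\succeq0$. Set

$$B=\Sigma(I+\Sigma)^{-1},\qquad \widetilde X=(I+\Sigma)^{-1}\Sigma^{1/2}Y=BX+(B-B^2)^{1/2}\xi, \tag{9}$$

and write $\|x\|_B^2=\langle x,Bx\rangle$.

In the appendices, $r=\operatorname{tr}B$ and $\iota=\log\det(I+\Sigma)$. Appendix B.1 shows that these agree with the quantities of §3.2 up to factors $1+o(1)$. Intermediate observations therefore satisfy $r\ge n^2/2$ and $\iota\le2c_0d$.

### A.3 One generator for all observations

For a fixed table $\beta$ and uniform $\delta$, let $J_\Sigma(\beta)=I(\delta;Y)\in[0,d]$.

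**Proposition 2 (table generator).** There is an efficient pseudorandom generator $G$ from $n$-bit seeds to tables with the following properties.

1. For every $0\preceq B\preceq I$ with $r=\operatorname{tr}B\ge n^2/2$, there is a set $\mathcal C_B$ of outputs, of probability $1-\mathrm{negl}$, whose distinct members satisfy $\|\mu(\beta)-\mu(\beta')\|_B^2\ge r/2$.
2. For every $\Sigma\succeq0$ with $\|\Sigma\|\le e^d$, we have $|\mathbb E'J_\Sigma(\beta)-\mathbb E_0J_\Sigma(\beta)|\le1$.

*Proof.* A table has $\ell=2d\log_2k$ bits. Take a pseudorandom generator $G_0$ with $3\ell$ output bits, and let $p_g$ be the probability of its output $g$. Then $\nu=\max_gp_g$ is negligible, since a circuit can test for the likeliest output.

Let $u=d^4$. Let $H$ be a random polynomial of degree less than $2u$ over $\mathbb F_{2^{3\ell}}$, with its values truncated to $\ell$ bits. These values are uniform and $2u$-wise independent. We take $G=H\circ G_0$ for a suitable fixed $H$.

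By pairwise independence, the fraction of inputs mapped to any given table has standard deviation at most $2^{-2\ell}$. So with probability at least $3/4$, the map $H$ sends the uniform law within total variation $4\cdot2^{-\ell}$ of uniform. For such $H$, the generator $G$ is pseudorandom.

Fix $B$. For independent uniform tables, $\Delta=\mu(\beta)-\mu(\beta')$ has independent bounded rows and $\mathbb E\|\Delta\|_B^2=r$. The function $\|\cdot\|_B$ is convex and 1-Lipschitz. Convex concentration places its median at $\sqrt r+O(1)$ and gives

$$\Pr\big(\|\Delta\|_B^2<3r/4\big)\le4e^{-cr}.$$

Call two distinct outputs of $G_0$ *close* if their images under $H$ satisfy this inequality. The probability that there are $u$ disjoint close pairs is at most $(2^{2n}\cdot4e^{-cr})^u\le2^{-u}$. When there are fewer, delete the endpoints of a maximal matching. This removes mass at most $2u\nu$ and leaves no close pair.

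Next fix $\Sigma$. The $2u$-th moment of

$$\sum_gp_g\big(J_\Sigma(H(g))-\mathbb E_0J_\Sigma\big)$$

equals the corresponding moment for independent summands. By Hoeffding's inequality it is at most $(Cud^2\nu)^u$. The sum therefore exceeds $1/2$ in absolute value with probability at most $2^{-u}$.

Finally, take operator-norm nets of mesh $d^{-2}$ in the two matrix families. They have size $e^{O(d^3)}$, so with probability $1-o(1)$ both conclusions hold at all net points. Moving to a nearest net point changes $r$ and $\|\Delta\|_B^2$ by $O(1/d)$. By Eq. 7, it also changes $J_\Sigma$ by $O(1/d)$. Hence some $H$ has all the required properties. □

## B WHAT A LINEAR OBSERVATION REVEALS

An intermediate observation determines the table statistically. It does not expose the encoding of the seed in $\delta$, which is what makes the table efficiently computable from a complete sample.

### B.1 The encoded seed remains hidden

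**Proposition 3 (decoupling).** There is $c_0\in(0,1]$ such that the following holds whenever $\iota\le2c_0d$. For any rows $i,j$, the laws of $(s,\delta_i,\delta_j,Y)$ under $\mathbb P$ and $\mathbb P'$ differ by at most $4\cdot2^{n-d/8}$ in total variation.

*Proof.* Put $h=d/2$. Fix a value $s$, set $\beta=G(s)$, and let $\delta$ be uniform. Write $X=X'+X''$ according to the two halves of the rows. We can realize $Y=Y'+Y''$ with

$$Y'=\Sigma^{1/2}X'+\xi',\qquad Y''=\Sigma^{1/2}X''+\xi'',$$

where $\xi',\xi''$ are independent $\mathcal N(0,I/2)$. The pairs $(\delta',Y')$ and $(\delta'',Y'')$ are independent.

The best probability of guessing $\delta'$ from $Y'$ is

$$\gamma=2^{-h}\int\pi^{-m/2}\max_{\delta'}e^{-\|y-\Sigma^{1/2}X'\|^2}\,dy.$$

For $\theta\in(0,1]$, use $\|X'\|^2\le b^2h$ and the identity

$$\min_x\big(\|y-\Sigma^{1/2}x\|^2+\theta\|x\|^2\big)=\langle y,(I+\Sigma/\theta)^{-1}y\rangle.$$

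They give

$$\gamma\le2^{-h}e^{\theta b^2h}\det(I+\Sigma/\theta)^{1/2}\le2^{-h}\exp\big(\theta b^2h+\iota/(2\theta)\big).$$

Choosing first $\theta$ and then $c_0$ small yields $\gamma\le2^{-3h/4}$. The same bound holds for the other half.

Let $\mathcal V=(Y',Y'',\delta_i,\delta_j)$. Given $\mathcal V$, the halves of $\delta$ remain independent. Their conditional probability vectors $p',p''$ are also independent as random variables. Two revealed bits multiply a guessing probability by at most four, so

$$\mathbb E\|p'\|_2\le(\mathbb E\|p'\|_\infty)^{1/2}\le2\cdot2^{-3h/8},$$

and likewise for $p''$.

For each nontrivial additive character $\chi$ of $\mathbb F_{2^n}$, the matrix $\chi(\langle\delta',\delta''\rangle)$ has orthogonal rows and norm $2^{h/2}$. Fourier inversion gives

$$\mathbb E\big|\Pr(\langle\delta',\delta''\rangle=s\mid\mathcal V)-2^{-n}\big|\le2^{h/2}\,\mathbb E\|p'\|_2\,\mathbb E\|p''\|_2\le4\cdot2^{-h/4}. \tag{10}$$

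Let $Q_s$ be the law of $\mathcal V$ in this experiment. Under $\mathbb P'$, the joint law of $(s,\mathcal V)$ is $2^{-n}Q_s(dv)$. Under $\mathbb P$, it is $\Pr(\langle\delta',\delta''\rangle=s\mid v)\,Q_s(dv)$. Summing Eq. 10 over $s$ proves the claim. □

Given $\beta$, the rest of $\mathbb P'$ or $\mathbb P_0$ can be simulated efficiently. Proposition 3 and pseudorandomness therefore give the following statement.

**Transfer principle.** If $\iota\le2c_0d$, every efficient function of $(\beta,\delta_i,\delta_j,Y)$ has the same expectation under $\mathbb P$ and $\mathbb P_0$, up to $\mathrm{negl}$.

For a fixed size bound, the error is uniform over $i,j,\Sigma$ and the function, because the distinguishing circuit may hard-wire the worst choice.

The rows $X_i,X_j$ are functions of these variables. Taking $\Sigma=0$ shows that $X$ has negligible mean and covariance $I+\mathrm{negl}$ under $\mathbb P$. This justifies the convention for $r$ and $\iota$ in Appendix A.2 and gives $V=\Theta(d)$.

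### B.2 The table is statistically determined

**Proposition 4 (identification).** For an intermediate observation, there is an estimator $\widehat\beta(Y)$, not necessarily efficient, with $\mathbb P(\widehat\beta\ne\beta)\le\mathrm{negl}$.

*Proof.* Let $\widehat\beta$ minimize $\|\mu(\beta')\|_B^2-2\langle\mu(\beta'),\widetilde X\rangle$ over $\beta'\in\mathcal C_B$. Work under $\mathbb P'$, conditionally on $\beta\in\mathcal C_B$. For a competitor $\beta'$, put $\Delta=\mu(\beta')-\mu(\beta)$. By Eq. 9, it can be selected only if

$$\big\langle\Delta,\ B(X-\mu(\beta))+(B-B^2)^{1/2}\xi\big\rangle\ge\tfrac12\|\Delta\|_B^2.$$

The rows of $X-\mu(\beta)$ are independent, centered, and bounded by $b$. The left side is therefore sub-Gaussian with variance proxy at most $(b^2+1)\|\Delta\|_B^2$. Since $\|\Delta\|_B^2\ge r/2\ge n^2/4$, the event has probability at most $e^{-cn^2}$. A union bound over at most $2^n$ competitors proves the claim under $\mathbb P'$. Proposition 3 transfers it to $\mathbb P$. □

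## C PROOF OF THE THEOREM

If $\Psi=\Lambda\Phi+c$, then $AW+\xi=A\Lambda X+\xi+Ac$, with $\Lambda$ acting pointwise. This proves the first assertion. We now prove (a)–(d).

### C.1 The tractable bridge

Let $\Pi$ project onto row-constant fields, which form the kernel of $L$. Let $\lambda_0>0$ be the smallest nonzero eigenvalue of $L$. By Eq. 4, row $i$ of $\Pi W$ takes one of two distinct values according to $\delta_i$, whatever the shifts are.

Thus $\Pi W_t=(1-t)\Pi\xi+t\,\Pi W$ consists of independent Gaussian observations of the bits. Define $F_t$ by sampling $\widehat\delta$ from their explicit product posterior and evaluating Eq. 6.

Suppose $1-t\ge1/\log d$. The remaining component $(I-\Pi)W_t/(1-t)$ is standard Gaussian noise, independent of $\Pi\xi$, plus a vector of norm at most

$$C\sqrt d\,(\log d)\,e^{-\lambda_0(\log d)^2}.$$

Deleting this vector changes the joint law negligibly in total variation. After the deletion, $F_t$ is an exact posterior sampler.

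Suppose instead $1-t<1/\log d$. Gaussian tail bounds give

$$\Pr(\widehat\delta\ne\delta)\le Cd\,e^{-c/(1-t)^2}, \tag{11}$$

which is negligible. This proves the total variation bound in (a).

For denoising in the first range, average $M$ independent copies of $\Psi(F_t(W_t))$. The mean-square distance from the conditional mean is $O(d/M)+\mathrm{negl}$, and $\operatorname{tr}S_t$ is polynomially bounded there. In the second range, use one copy. Since $\|\dot S_t\|=O(\kappa(1-t)^{-3})$, Eq. 11 makes the loss on that range negligible. A sufficiently large polynomial $M$ completes (a).

### C.2 The regression gap

Here squared errors are measured in the original, unwhitened coordinates. They are sums of terms involving one row each, so the transfer principle applies.

By Eq. 8, $\mathbb E_0\|X-\mu(\beta)\|^2=\frac12\mathbb E_0\|X\|^2$. By transfer and Proposition 4, the predictor $\mu(\widehat\beta(Y))$ has risk $V/2+\mathrm{negl}$ under $\mathbb P$. The conditional mean does at least as well.

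Under $\mathbb P_0$ the rows are independent, bounded, and centered. Pinsker's inequality gives

$$\mathbb E_0\|\mathbb E_0[X\mid Y]\|^2\le C\sum_iI_0(X_i;Y)\le C\,I_0(X;Y)\le C\iota.$$

Every predictor therefore has risk at least $\mathbb E_0\|X\|^2-C\iota$ under $\mathbb P_0$. For efficient predictors this transfers to $\mathbb P$, proving (b).

### C.3 Failure of continuation

For any field $z$, read off a bit from the nearest shifted pattern in each row, and let $\beta(z)$ be the table that Eq. 6 assigns to these bits. This map is efficient and returns the true table on data. By Proposition 4, the event

$$\mathcal E=\{(y,z):\beta(z)=\widehat\beta(y)\}$$

has probability $1-\mathrm{negl}$ under $\mathrm{Law}(Y,Z)$.

Under $\mathbb P_0$, the $d$ unused entries $\beta_{i,1-\delta_i}$ are uniform and independent of $(\delta,Y)$. Hence $\beta(F(Y))=\beta$ with probability at most $k^{-d}$. By transfer, this probability is negligible under $\mathbb P$.

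Set $\eta(y)=\Pr((y,F(y))\in\mathcal E)$. The preceding bound and Proposition 4 show that $\bar\eta=\mathbb E\,\eta(Y)$ is negligible. Consider the event

$$\mathcal E\cap\{\eta(y)\le\sqrt{\bar\eta}\}.$$

By Markov's inequality, it has probability $1-\mathrm{negl}$ under $\mathrm{Law}(Y,Z)$. Under $\mathrm{Law}(\widehat Y,F(\widehat Y))$ it has probability at most $\sqrt{\bar\eta}$, whatever the law of $\widehat Y$. This proves (c).

### C.4 Excess loss along any schedule

By continuity, choose a time $\tau$ at which $\iota=(1+o(1))c_0d$. Write $Y=Y_\tau$, with associated matrices $\Sigma$ and $B$. Eq. 2 gives $r=\Omega(d/\log d)$. Excess loss is nonnegative at every time, so it suffices to bound its integral over $[0,\tau]$.

Each entry of the error matrix $\mathbb E(f_t-X)(f_t-X)^\top$ involves at most two rows, and $\operatorname{tr}S_\tau$ is polynomially bounded. By transfer, the loss of efficient denoisers on $[0,\tau]$ is within $\mathrm{negl}$ of their loss under $\mathbb P_0$. By Eq. 7, the latter is at least $I_0(X;Y)$, while the optimal loss under $\mathbb P$ is $I(X;Y)$. Thus

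$$\text{excess loss}\ \ge\ I_0(X;Y)-I(X;Y)-\mathrm{negl}. \tag{12}$$

**Information under the data law.** Let $p_s$ be the density of $Y$ given $s$ under $\mathbb P'$, and let $\mathsf h$ denote differential entropy. The chain rule and Gibbs' inequality give

$$I(X;Y)\le n\log2+I(\delta;Y\mid s)\le n\log2-\mathbb E\log p_s(Y)-\mathsf h(\xi).$$

Under both $\mathbb P$ and $\mathbb P'$, we have $|\log p_s(Y)|\le Cd+\|\xi\|^2/2$. Indeed, $p_s\le1$, and the mixture $p_s$ gives weight $2^{-d}$ to the true $\delta$. By Proposition 3 and Cauchy–Schwarz, replacing $\mathbb E$ by $\mathbb E'$ has negligible cost. Moreover,

$$-\mathbb E'\log p_s(Y)-\mathsf h(\xi)=\mathbb E'J_\Sigma(\beta).$$

Proposition 2 now yields

$$I(X;Y)\le n+2+\mathbb E_0J_\Sigma(\beta). \tag{13}$$

**Information under the reference law.** The chain rule gives

$$I_0(X;Y)=I_0(\beta;Y)+\mathbb E_0J_\Sigma(\beta). \tag{14}$$

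Eq. 9 gives $\mathbb E_0\langle\mu,\widetilde X\rangle=r/2$ and $\mathbb E_0\|\widetilde X\|^2=r$. For any fixed $x$, Hoeffding's lemma gives

$$\log\mathbb E_0e^{\alpha\langle\mu,x\rangle}\le\alpha^2b^2\|x\|^2/2.$$

Apply the Donsker–Varadhan inequality to the law of $\beta$ given $Y$, with $x=\widetilde X$ and $\alpha=1/(2b^2)$. Averaging over $Y$,

$$I_0(\beta;Y)\ge\frac{\alpha r}{2}-\frac{\alpha^2b^2r}{2}=\frac{r}{8b^2}. \tag{15}$$

Combining Eqs. 12–15 and using $n\le d^{\epsilon/2}$,

$$\text{excess loss}\ \ge\ \frac{r}{8b^2}-n-3=\Omega(d/\log d).$$

This proves (d) and completes the proof of the theorem. □
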